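# Mixed 0/1 programs of polynomial size with maximal branch-and-cut complexity

Claude

*Autonomous unpublished manuscript*

*Keywords:* Mixed-integer programming, Cutting planes, Branch-and-cut, Proof size, Rank

**Abstract.** We give a mixed 0/1 program with $n$ binary variables and $O(n^2)$ continuous variables and constraints on which branch-and-cut cannot improve on complete enumeration. In every optimality proof that uses arbitrary disjunctions on the binary variables and introduces no new variables, the number of leaves plus the number of terms of all disjunctive cuts is at least $2^n$. In the same model, we obtain infeasible systems of polynomial size that require $2^{n-o(n)}$ with only $o(n)$ continuous variables. Other such systems require $2^{(1-\varepsilon)n}$, for any fixed $\varepsilon>0$, and are infeasible by a margin of $1/n^2$.

## 1. Introduction

A mixed 0/1 program with $n$ binary variables can be solved by inspecting $2^n$ linear programs. Branch-and-cut is the standard way of trying to avoid this enumeration. Since a cut is derived once and can then be reused any number of times, it is natural to ask how much a perfect choice of cuts and branching decisions saves in the worst case.

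The classical extremal examples are integer-empty polytopes in the 0/1-cube. The largest Gomory–Chvátal rank of a polytope in $[0,1]^n$ is now known to be $\Theta(n^2)$ [8,22], whereas without integer points it is $n$. Pokutta and Schulz [19] showed that an integer-empty polytope has rank $n$ exactly when it meets every edge of the cube. The best known example is the convex hull $A_n$ of the midpoints of the edges. It requires Gomory–Chvátal proofs of length $\Omega(2^n/n)$ [4] and branch-and-bound trees with $2^n$ leaves, even with general split disjunctions [6,9].

However, every integer-empty polytope of rank $n$ needs $2^n$ inequalities [10], so these bounds do not exceed the size of the input. Dadush and Tiwari [6] observed that continuous variables remove this defect for pure branching: $A_n$ is the projection of the system
$$0\le y_i\le x_i,\qquad y_i\le 1-x_i,\qquad \sum_i y_i\ge \tfrac12 .$$
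But this system is refuted by the $n$ split cuts $y_i\le 0$. Cuts in an extended space can be far stronger than cuts in the projection (cf. [3]).

Exponential lower bounds for cutting planes on inputs of polynomial size go back to Pudlák [20]. They were extended to split cuts by Dash [7], to general branching by Gläser and Pfetsch [13], and to Lovász–Schrijver proofs by Sheshadri [24]. The explicit bound in [13] is $2^{\Omega(n^{1/6-\varepsilon})}$, and for random formulas without general branching one obtains $2^{\tilde\Omega(n)}$ ([11]; see also [16]). These results concern pure 0/1 programs. To our knowledge, no bound of the form $2^{(1-\varepsilon)n}$, with $\varepsilon$ arbitrarily small, was known for cutting-plane proofs on pure or mixed programs of polynomial size.

We determine the worst case for mixed 0/1 programs exactly. We count the linear programming certificates in a proof: one for each leaf and one for each term of a disjunctive cut. Disjunctions may involve only the binary variables, and no variables may be added. Coefficients, depth and the reuse of cuts are unrestricted. Our main result (Theorem 3.6) is an explicit program with $O(n^2)$ variables and constraints, and integer data of absolute value at most $2n$, for which every optimality proof needs $2^n$ certificates. In particular, any combination of split branching and split cuts needs $2^{n-1}$ disjunctions. The underlying polytope is a compact extended formulation of one of the polytopes characterized in [19], and it has split rank $n$.

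The proof does not use interpolation. Above every binary point we place a very small empty simplex in generic position, and we show that no certificate can do the decisive work for two binary points. The same argument gives $2^{n-o(n)}$ when only $o(n)$ variables are continuous (Theorem 3.8). Thus the base 2 is also optimal with respect to the total number of variables. Both results rely on an exponentially small optimality or feasibility gap. By a different argument we obtain $2^{(1-\varepsilon)n}$ for systems with small integer data that are infeasible by a margin of $1/n^2$ (Theorem 3.9). Continuous variables are essential throughout, and the pure 0/1 case is not settled here.

Section 2 defines the proofs under consideration. Section 3.1 introduces a family of polytopes associated with graphs, and Section 3.2 proves the lower bound for this family. We specialize it to complete graphs in Section 3.3 and to sparse graphs in Section 3.4. Section 3.5 treats the well-conditioned case.

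## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $Y=[-1,1]^d$. Norms are Euclidean and logarithms are to base 2. A *system* consists of $m$ linear inequalities in binary variables $x\in\mathbb R^n$ and continuous variables $y\in\mathbb R^d$, including the bounds $x\in[0,1]^n$ and $y\in Y$. It is *integer-empty* if it has no solution with $x\in\{0,1\}^n$.

An *aggregation* is a nonnegative combination of inequalities. Given $x\in\{0,1\}^n$, some inequalities *imply* an inequality $\ell$ *at $x$* if $(x,y)$ satisfies $\ell$ for every $y\in Y$ for which it satisfies all of them.

A *branch-and-cut refutation* is a rooted tree in which each node $u$ has a system and a set $X_u\subseteq\{0,1\}^n$. The root has the given system and the set $\{0,1\}^n$. Every node is of one of the following types.

- *Branching (cost 0).* The set $X_u$ is the union of the sets of the children. Each child may add any inequalities in $x$ alone that hold on its set.
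- *Cut (cost $k\ge1$).* The only child has the same set and adds a linear inequality $\ell$. There are $k$ aggregations of the system at $u$ such that, at every $x\in X_u$, one of them implies $\ell$.
- *Matrix cut (cost $2n+1$).* The only child has the same set and adds a linear inequality $\ell\ge0$ for which there is a polynomial identity
$$\ell=f_0+\sum_{i=1}^n\big(x_if_i+(1-x_i)g_i+c_i(x_i^2-x_i)\big)+Q .$$
Here $f_i\ge0$ and $g_i\ge0$ are aggregations, $c_i\in\mathbb R$, and $Q$ is a sum of squares of affine functions.
- *Leaf (cost 1).* Some aggregation of the system at $u$ is $0\ge1$.

The *size* is the total cost. When a continuous variable $t$ is maximized, a *proof of the bound $t\le t_0$* is defined in the same way, except that a leaf may also have the aggregation $t\le t_0$. Complete enumeration has size $2^n$.

By Farkas' lemma, a cut from a disjunction of $k$ polyhedra in $x$-space costs at most $k$. Hence split cuts, including Gomory mixed-integer and lift-and-project cuts, cost at most 2. Any inequality valid for the mixed knapsack set defined by one aggregation and the bounds costs 1. Matrix cuts are the semidefinite cuts of Lovász and Schrijver [17], with multiplication by the binary variables.

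We recall the characterization mentioned in the introduction.

**Lemma 2.1** ([19, Theorem 3.12]). *A polytope in $[0,1]^n$ without integer points has Gomory–Chvátal rank $n$ if and only if it meets every edge of $[0,1]^n$.*

It is convenient to dispose of the tree. A *line* is a function $f(x,y)=\beta y-\gamma(x)$, read as the inequality $f\ge0$, where $\gamma:\{0,1\}^n\to\mathbb R$ is arbitrary. A *derivation* is a list of lines that starts with the $m$ given inequalities and ends with the constant $-1$. Each line after the first $m$ comes with one or more aggregations of earlier lines, and at every $x\in\{0,1\}^n$ one of these aggregations implies it. The *size* of a derivation is the total number of aggregations.

**Lemma 2.2.** *A branch-and-cut refutation of size $s$ yields a derivation of size $s$ in which every aggregation combines at most $2n+d+1$ lines.*

**Proof.** We process the tree from the root downwards. A cut added at $u$ is represented by a line that agrees with it for $x\in X_u$. For all other $x$, we choose $\gamma(x)$ so small that the line holds on all of $Y$.

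By Carathéodory's theorem, an aggregation at $u$ needs at most $n+d+1$ inequalities. Replace the cuts among them by their lines, and omit the branching inequalities. The result has the same coefficients on $y$ and is at least as strong for $x\in X_u$. This handles ordinary cuts.

For a matrix cut, comparing the coefficients of $y_j^2$ shows that $Q$ does not depend on $y$. Comparing those of $x_iy_j$ then shows that $f_i$ and $g_i$ have the same coefficients on $y$. After the replacement just described, $h_i=x_if_i+(1-x_i)g_i$ is therefore a line, and it is obtained from the two aggregations $f_i$ and $g_i$. One further aggregation, $f_0+\sum_ih_i$, implies the cut at every $x\in X_u$.

Finally, the sets at the leaves cover $\{0,1\}^n$. So the aggregations at the leaves together yield the line $-1$. □

## 3. Integer-empty mixed 0/1 polytopes with long refutations

Let $G=([L],E)$ be a connected graph and $h$ a positive integer with $L\ge3h$. Partition the binary variables into nonempty blocks $x^1,\dots,x^L$ of at most $q$ variables each. For every ordered pair $(i,j)$ with $ij\in E$, and every 0/1 value $\sigma$ of block $i$, let $\varphi_{ij\sigma}$ be a linear form on $\mathbb R^d$. We assume the following, for some $H,\Lambda\ge1$.

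(A1) Any two disjoint sets of at least $h$ vertices each are joined by an edge.

(A2) All forms are bounded by $H$ in absolute value on $Y$.

(A3) Any values in $[-1,1]$ prescribed for at most $4|E|$ of the forms are attained at some $y\in\mathbb R^d$ with $\|y\|\le\Lambda$.

Let $\Delta_i(x,\sigma)$ be the $\ell_1$-distance between $x^i$ and $\sigma$, which is an affine function on the cube. For $\delta>0$, we define $P_G\subseteq[0,1]^n\times Y$ by
$$
\begin{aligned}
\varphi_{ij\sigma}(y)+\varphi_{ji\tau}(y)+LH\big(\Delta_i(x,\sigma)+\Delta_j(x,\tau)\big)&\ge\delta&&\text{for all } ij\in E \text{ and all }\sigma,\tau,\\
-\sum_{j:\,ij\in E}\varphi_{ij\sigma}(y)+LH\,\Delta_i(x,\sigma)&\ge\delta&&\text{for all } i\in[L]\text{ and all }\sigma .
\end{aligned}\tag{1}
$$
Put $V=[L]\cup E$ and $N=m+2^n$, where $m$ counts the inequalities (1) and the bounds. We require
$$\delta\le\frac1{8d\Lambda|V|^2N^2}.\tag{2}$$

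### 3.1. Properties of $P_G$

Fix $x\in\{0,1\}^n$. For each $v\in V$, exactly one inequality in (1) belongs to $v$ and has all its distance terms equal to zero at $x$. We call it *active* and write it, at $x$, as $a_{v,x}y\ge\delta$. By (A2), the other inequalities hold at $x$ for all $y\in Y$. Since $\sum_{v\in V}a_{v,x}=0$, the system is integer-empty.

Call $U\subseteq[L]$ *large* if $|U|\ge h$ and $U$ induces a connected subgraph. Let $D(U)\subseteq V$ consist of $U$ and all edges with an end in $U$. The large sets form a bramble in the sense of Seymour and Thomas [23].

**Lemma 3.1.**

(a) *Every set of at least $3h-2$ vertices contains a large set.*

(b) *If $U$ and $U'$ are large, then $D(U)\cap D(U')\ne\emptyset$.*

(c) *For every $v\in V$ there is a large set $U$ with $v\notin D(U)$.*

**Proof.** For (a), suppose that all components induced by the set have at most $h-1$ vertices. Collect components until they first contain at least $h$ vertices. They then contain at most $2h-2$, so at least $h$ vertices remain, contrary to (A1). For (b), the two sets either intersect or are joined by an edge. For (c), apply (a) after removing the vertex $v$ or the two ends of the edge $v$. □

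Let $R_x$ be the span of the vectors $a_{v,x}$, $v\in V$. We write $[u=v]$ for 1 if $u=v$ and for 0 otherwise.

**Lemma 3.2.** *Let $x,x'\in\{0,1\}^n$.*

(a) *For every $v\in V$ there is $w_{x,v}\in R_x$ with $\|w_{x,v}\|\le\Lambda|V|$ and $a_{u,x}w_{x,v}=1-|V|\,[u=v]$ for all $u\in V$.*

(b) *Suppose that $x$ and $x'$ differ in every block of a large set $U$, and let $v,v'\in D(U)$. Then there is $g\in\mathbb R^d$ with $\|g\|\le\Lambda$ such that*
$$a_{u,x}\,g=[u=v]-[u=v'],\qquad a_{u,x'}\,g=0\qquad\text{for all }u\in V.$$

**Proof.** Consider the network on $V$ with an arc from $i$ to $ij$ for each ordered pair $(i,j)$ with $ij\in E$. If this arc carries the signed flow $\varphi_{ijx^i}(y)$, then $a_{u,x}y$ is the net inflow at $u$.

For (a), send one unit from $v$ to every other node along a spanning tree. No arc carries more than $|V|$ in absolute value. Realize this flow by (A3), and project the resulting vector onto $R_x$.

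For (b), send one unit from $v'$ to $v$ along a path whose arcs all have their tails in $U$. Such a path exists because $U$ is connected. Prescribe this flow for the $2|E|$ forms selected by $x$, and prescribe zero for the $2|E|$ forms selected by $x'$. These prescriptions are compatible, since $x$ and $x'$ differ in every block of $U$. Now apply (A3). □

Fix a derivation for $P_G$ of size less than $2^n$. It has fewer than $N$ lines. For a line $f=\beta y-\gamma(x)$, let $r_x(f)$ be the component of $\beta$ orthogonal to $R_x$. Put $\eta=1/(4d|V|N)$.

**Lemma 3.3.** *For every $x\in\{0,1\}^n$ there is $z_x\in R_x^\perp$ such that the points $p_{x,v}=z_x+\delta w_{x,v}$, $v\in V$, lie in $Y$ and satisfy*
$$|f(x,p_{x,v})|\ge\eta\,\|r_x(f)\|\tag{3}$$
*for all lines $f$ of the derivation.*

**Proof.** Fix an orthonormal basis of $R_x^\perp$. Choose the coordinates of $z_x$ in this basis independently and uniformly from an interval of length $1/\sqrt d$ centered at 0. Then $\|z_x\|\le\frac12$. By (2) we also have $\|\delta w_{x,v}\|\le\frac12$, so $p_{x,v}\in Y$.

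Fix $f$ and $v$ with $r=r_x(f)\ne0$. Then $f(x,p_{x,v})$ equals $rz_x$ plus a constant. Some coordinate of $r$ has absolute value at least $\|r\|/\sqrt d$. Given the other coordinates of $z_x$, inequality (3) fails only if the corresponding coordinate lies in an interval of length at most $2\eta\sqrt d$. This has probability at most $2\eta d$. The total failure probability is therefore at most $2\eta dN|V|=\frac12$. □

We fix such points for every $x$. The only inequality of the system that $(x,p_{x,v})$ violates is the active inequality of $v$.

### 3.2. The locality theorem

A line $f$ is *light at $x$* if there is a large set $U$ with $f(x,p_{x,v})\ge0$ for all $v\in D(U)$. An aggregation of the derivation is *critical at $x$* if it is not light at $x$, although all lines that it combines are. Counting critical steps follows the pattern of Haken's bottleneck argument [15]. The following theorem provides the bottleneck.

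**Theorem 3.4** (*Locality Theorem*). *If an aggregation is critical at both $x$ and $x'$, then $x$ and $x'$ differ in at most $3h-3$ blocks.*

**Proof.** Suppose not. By Lemma 3.1(a), they differ in every block of some large set $U$. Put $D=D(U)$. Write the aggregation as $f_1+\dots+f_k$, where $k<N$ and each $f_j$ is a positive multiple of a line of the derivation. Each $f_j$ satisfies (3) and is light at both points. Define
$$\theta=\max_{j\in[k],\,u\in D}\big(-f_j(x,p_{x,u})\big),\qquad \theta'=\max_{j\in[k],\,u\in D}\big(-f_j(x',p_{x',u})\big).$$
The sum is light at neither point, so both numbers are positive. By symmetry, assume $\theta\ge\theta'$.

Choose a summand $f=\beta y-\gamma(x)$ and $v\in D$ with $f(x,p_{x,v})=-\theta$. Since $f$ is light at $x$, Lemma 3.1(b) provides $v'\in D$ with $f(x,p_{x,v'})\ge0$. Write
$$\beta=\sum_{u\in V}\mu_ua_{u,x}+r,\qquad r=r_x(f),\qquad r'=r_{x'}(f).$$
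By Lemma 3.2(a),
$$\theta\le f(x,p_{x,v'})-f(x,p_{x,v})=\delta|V|(\mu_v-\mu_{v'}).$$
Let $g$ be the vector of Lemma 3.2(b). Then $\beta g=\mu_v-\mu_{v'}+rg$. As $g$ is orthogonal to $R_{x'}$, we also have $\beta g=r'g$. Moreover, $\|r\|\le\theta/\eta$ by (3). Consequently,
$$\theta\le\delta|V|(r'-r)g\le\delta|V|\Lambda\Big(\|r'\|+\frac\theta\eta\Big).$$
Condition (2) says that $\eta/(\delta|V|\Lambda)\ge2N$. Therefore
$$\eta\|r'\|\ge(2N-1)\theta\ge N\theta'.$$

Now let $u\in D$ be arbitrary. By (3), $|f(x',p_{x',u})|\ge N\theta'$. This value is at least $-\theta'$ by the definition of $\theta'$, so it is at least $N\theta'$. Each of the other $k-1<N$ summands is at least $-\theta'$ at the same point. Thus the aggregation is positive at $(x',p_{x',u})$ for every $u\in D$. It is then light at $x'$, a contradiction. □

**Corollary 3.5.** *Under* (A1)–(A3) *and* (2), *every branch-and-cut refutation of $P_G$ has size at least*
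$$2^{\,n-q(3h-3)}\Big/\binom{L}{3h-3}.$$

**Proof.** By Lemma 2.2, it suffices to consider a derivation of size less than $2^n$. Fix $x$. All given inequalities are light at $x$ by Lemma 3.1(c), and the last line is not. Take the first line that is not light at $x$. One of its aggregations implies it at $x$. Since the points $p_{x,v}$ lie in $Y$, this aggregation is not light at $x$ either, and hence it is critical at $x$.

So each of the $2^n$ binary points has a critical aggregation. By Theorem 3.4, an aggregation is critical at no more than $\binom L{3h-3}2^{q(3h-3)}$ points. □

### 3.3. The case of the complete graph

For $h=1$, Corollary 3.5 loses nothing. Consider the following program, with continuous variables $t$ and $y_{ij\sigma}$ for distinct $i,j\in[n]$ and $\sigma\in\{0,1\}$. Here $|x_i-\sigma|$ stands for $x_i$ if $\sigma=0$ and for $1-x_i$ if $\sigma=1$.
$$
\begin{aligned}
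\max\ \ &t\\
\text{s.t. }\ &t\le y_{ij\sigma}+y_{ji\tau}+n|x_i-\sigma|+n|x_j-\tau|&&(i<j;\ \sigma,\tau\in\{0,1\}),\\
&t\le-\sum_{j\ne i}y_{ij\sigma}+n|x_i-\sigma|&&(i\in[n];\ \sigma\in\{0,1\}),\\
&x\in\{0,1\}^n,\quad -1\le y_{ij\sigma}\le1,\quad -1\le t\le 1 .
\end{aligned}\tag{4}
$$
Let $\delta_n=4^{-n}(3n)^{-7}$, and let $P_n$ be the polytope obtained from the linear relaxation of (4) by setting $t=\delta_n$. We can now state the main result.

**Theorem 3.6.** *Let $n\ge3$.*

(a) *The smallest branch-and-cut refutation of $P_n$ has size exactly $2^n$.*

(b) *The optimal value of* (4) *is 0. For every $0\le t_0<\delta_n$, the smallest branch-and-cut proof of $t\le t_0$ has size exactly $2^n$.*

**Proof.** The polytope $P_n$ is $P_G$ for the complete graph on $L=n$ vertices, with $h=q=H=1$ and with the $d=2n(n-1)$ coordinates as forms. Assumption (A3) holds with $\Lambda=\sqrt2\,n$. We have $|V|\le n^2$ and $m=6n^2-2n\le7\cdot2^n$. Hence
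$$8d\Lambda|V|^2N^2\le1024\sqrt2\;n^74^n\le1/\delta_n .$$
Corollary 3.5 gives the lower bound in (a).

At a binary point, the sum of the active inequalities of (4) gives $t\le0$, while $y=0$, $t=0$ is feasible. So the optimal value is 0. In a proof of $t\le t_0$, substitute $t=\delta_n$ everywhere. The bounds on $t$ become trivial inequalities, which are aggregations of the bounds on $x_1$. All branchings and cuts remain legal at the same cost, and every leaf yields $0\ge1$ after scaling. Thus (a) implies the lower bound in (b). Complete enumeration attains both bounds. □

A proof with $b$ two-way branchings and $c$ split cuts has size at most $b+1+2c$, so $b+c\ge2^{n-1}$. Likewise, a proof by matrix cuts alone needs at least $(2^n-1)/(2n+1)$ of them.

The polytope $P_n$ is also extremal with respect to rank. Recall that the *split closure* of a polytope is the intersection, over all $(\pi,\pi_0)\in\mathbb Z^{n+1}$, of the convex hull of its points with $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. For an integer-empty polytope, the *split rank* is the number of closures needed to reach the empty set. It is at most $n$ [2]. The last step of the next proof is the argument that Cornuéjols and Li [5] used for $A_n$.

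**Proposition 3.7.** *For $n\ge3$, the polytope $P_n$ has split rank $n$, and its projection onto the binary variables has Gomory–Chvátal rank $n$.*

**Proof.** Let $x\in\{0,\frac12,1\}^n$ have fractional coordinates $F$, with $|F|=k\ge1$. Call $(x,y)$ a *$k$-point* if the following conditions hold.

1. All entries of $y$ lie in $[-\frac12,\frac12]$, and $y_{ij\sigma}=0$ for $i\in F$.
2. The active inequalities of all vertices and edges disjoint from $F$ hold with equality.
3. $y_{ijx_i}\le0$ for $i\notin F$ and $j\in F$.

In every inequality of (1) not covered by condition 2, the distance terms contribute at least $n/2$ and the terms in $y$ at least $-(n-1)/2$. So $k$-points lie in $P_n$. Adding the equations in condition 2 shows that the entries in condition 3 sum to at least $-|V|\delta_n$. Hence each of them is at least $-|V|\delta_n$.

Let $k\ge2$ and $i\in F$, and pick $j_0\in F\setminus\{i\}$. Set $c_j=\delta_n-y_{jix_j}$ for $j\notin F$, set $c_{j_0}=-\delta_n-\sum_{j\notin F}c_j$, and set $c_j=0$ for the remaining $j\ne i$. Then $c_{j_0}<0$, and $|c_j|\le(n+|V|)\delta_n\le\frac12$ for all $j$. For $\sigma\in\{0,1\}$, change $x_i$ to $\sigma$, each $y_{ij\sigma}$ to $c_j$, and each $y_{i,j,1-\sigma}$ to $-c_j$. This produces two $(k-1)$-points with midpoint $(x,y)$.

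By induction, every $k$-point survives $k-1$ split closures. Indeed, it survives $k-2$ closures by convexity. If $\pi x$ is an integer, the point satisfies the split given by $(\pi,\pi_0)$. Otherwise $\pi x\in\mathbb Z+\frac12$ and $\pi_i\ne0$ for some $i\in F$. If the point violates the split, then both $(k-1)$-points constructed for this $i$ satisfy it.

The center of the cube, together with $y=0$, is an $n$-point. This proves the first claim. Starting from it and fixing $n-1$ coordinates, we see that the projection contains the midpoint of every edge of the cube. The second claim follows from Lemma 2.1. □

### 3.4. The case of few continuous variables

Assumption (A3) concerns only as many forms as two binary points can select. For a sparse graph, all forms therefore fit into a space of small dimension.

**Theorem 3.8.** *For all sufficiently large $n$, there is an integer-empty system of polynomial encoding length, with $n$ binary and $d=O(n/(\log n)^{1/3})$ continuous variables, whose branch-and-cut refutations have size at least*
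$$2^{\,n-O(n/(\log n)^{1/3})}=2^{(1-o(1))(n+d)}.$$

**Proof.** Let $q=\lceil\log n\rceil$, $L=\lceil n/q\rceil$ and $h=\lceil L/q^{1/3}\rceil$. Draw $\lceil2L^3/h^2\rceil$ independent uniform ordered pairs of vertices. Two fixed disjoint sets of at least $h$ vertices each are joined by none of the pairs with probability at most $\exp(-2L)<4^{-L}$. So some outcome satisfies (A1). Discard loops and repeated edges, and add a spanning path. The resulting graph is connected and has $|E|=O(n/q^{1/3})$.

Put $d=4|E|$. Number the triples $(i,j,\sigma)$ from 1 to $T$, where $d\le T=O(n^2)$, and give the $k$-th form the coefficient vector $(1,k,\dots,k^{d-1})$. Any $d$ of these vectors form a nonsingular integer Vandermonde matrix. By Cramer's rule, (A3) holds with $\Lambda=d\cdot d!\,T^{d^2}$. Also, (A2) holds with $H=dT^d$.

Choose $\delta$ so that (2) is an equality. There are $O(|V|4^q)=O(n^3)$ inequalities, and all numbers have polynomial encoding length. Corollary 3.5 gives the lower bound $2^{n-3qh-L}$, and $3qh+L=O(n/q^{1/3})$. □

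### 3.5. The well-conditioned case

The preceding results say nothing about proofs that tolerate an inverse polynomial error. We now show that the base 2 remains optimal for systems that are infeasible by such a margin. The construction composes the pigeonhole principle with an index gadget, in the manner of the lifting theorems in [12,14,18]. The proof adapts Razborov's approximation method [21] and uses spread families as in [1,18].

**Theorem 3.9.** *For every fixed $\varepsilon\in(0,\frac13)$ and all sufficiently large $n$, there is a system with $n$ binary variables, and with $n^{O(1/\varepsilon^2)}$ continuous variables and inequalities, that has the following properties.*

(a) *The coefficients lie in $\{0,\pm1,\pm2\}$, and the right-hand sides are integers of absolute value $O(\varepsilon^{-2}\log n)$.*

(b) *Every point $(x,y)$ with $x\in\{0,1\}^n$ violates some inequality by at least $1/n^2$.*

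(c) *Every branch-and-cut refutation has size at least $2^{(1-3\varepsilon)n}$.*

**Proof.** *The system.* Let $q=\lceil16\varepsilon^{-2}\log n\rceil$, $w=\lceil2n/(\varepsilon q)\rceil$ and $L=4w+1$. There are sets $B_1,\dots,B_L\subseteq[n]$, each of size at most $q$, such that any $w$ of them leave at most $\varepsilon n$ coordinates uncovered. To see this, form each set from $q$ independent uniform coordinates. The failure probability is at most $2^{L+n}\exp(-\varepsilon qw)$, which is less than 1 because $\varepsilon qw\ge2n$ and $\varepsilon q>10$. In this proof, $x^i$ denotes the restriction of $x$ to $B_i$, and $\Delta_i$ is defined accordingly.

Partition $[L]$ into $2w+1$ *pigeons* and $2w$ *holes*. For $i$ and $j$ on opposite sides and $\sigma\in\{0,1\}^{B_i}$, introduce a continuous variable $y_{ij\sigma}$. Besides the bounds, impose
$$
\begin{aligned}
&y_{ij\sigma}\ge0,\qquad\sum_jy_{ij\sigma}=1&&\text{for all }i\in[L]\text{ and all }\sigma,\\
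&y_{ij\sigma}\le y_{ji\tau}+\Delta_i(x,\sigma)+\Delta_j(x,\tau)&&\text{for all pigeons }i,\text{ holes }j,\text{ and all }\sigma,\tau.
\end{aligned}\tag{5}
$$
The size bound and (a) are immediate. At a binary point $x$, add the constraints in the second row with $\sigma=x^i$ and $\tau=x^j$, and use the $L$ equations with $\sigma=x^i$. This gives $2w+1\le2w$ as a sum of fewer than $n^2$ inequalities, which proves (b).

*The invariant.* Suppose that there is a refutation of size $s\le2^n$. In the derivation of Lemma 2.2, insert all partial sums of all aggregations. We obtain a list with $s'\le(2n+d+2)s$ lines after the given ones. Each of these lines is implied, at every $x$, by at most two earlier lines.

A *table* $\pi$ assigns to each pair $(i,\sigma)$ an element $\pi(i,\sigma)$ on the side opposite to $i$. Let $y(\pi)\in Y$ be its incidence vector, and give the set of all tables the uniform distribution. For $S\subseteq[L]$, say that $\pi$ *respects* $(x,S)$ if the set of edges $\{\{i,\pi(i,x^i)\}:i\in S\}$ is a matching.

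If $T\subseteq S$ and $|S|\le2w$, then any choices on $T$ that form a matching extend to such choices on $S$. Indeed, take the elements of $S\setminus T$ in turn. Give each its partner if it is already matched, and an unmatched element of the other side otherwise. In particular, for $|S|\le w$, a table respects $(x,S)$ with probability at least $n^{-w}$.

We process the list in order, shrinking a set $X$ of binary points and a set $\Omega$ of tables while maintaining the following statement.

> For each processed line $f$ and each $x\in X$, there is $S$ with $|S|\le w$ such that $f(x,y(\pi))\ge0$ for all $\pi\in\Omega$ that respect $(x,S)$.

For the given inequalities this holds with all binary points and all tables. Take $S=\{i,j\}$ for the second row of (5), and $S=\emptyset$ otherwise.

Let $f=\beta y-\gamma(x)$ be the next line. For each $x\in X$, the union of two earlier sets is a set $S_x$ that has the required property for $f$, except that only $|S_x|\le2w$ is guaranteed. Let $Z(x,T)$ be the set of $\pi\in\Omega$ that respect $(x,T)$ and have $f(x,y(\pi))<0$. Call $x\in X$ *good* if some $T$ with $|T|\le w$ satisfies
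$$\Pr[Z(x,T)]\le\rho:=(2/3)^{n^2},$$
and *bad* otherwise. Remove one such set $Z(x,T)$ from $\Omega$ for each good $x$, and remove the bad points from $X$. This restores the invariant.

*Few points are bad.* Fix $S$, and let $\mathcal B$ be the set of bad points with $S_x=S$. We claim that $|\mathcal B|\le n^{8w}2^{\varepsilon n}$.

Suppose otherwise. Choose a maximal $T\subseteq S$ for which there is $\mathcal C\subseteq\mathcal B$, with $|\mathcal C|\ge n^{-4|T|}|\mathcal B|$, whose members agree on $B_i$ for all $i\in T$. Then $|\mathcal C|>2^{\varepsilon n}$, so $|T|<w$ by the choice of the sets $B_i$. By maximality, for every $T'\subseteq S\setminus T$, at most a fraction $n^{-4|T'|}$ of $\mathcal C$ has any given values on the sets $B_i$, $i\in T'$.

Let $x_*$ minimize $\gamma$ over $\mathcal C$. A table in $Z(x_*,T)$ violates $f$ at every $x\in\mathcal C$. It therefore respects none of the pairs $(x,S)$, $x\in\mathcal C$.

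Condition on values of the entries $\pi(i,x_*^i)$, $i\in T$, that form a matching. Extend them to choices $\tau(i)$, $i\in S$, that form a matching. Call a pair $(i,\sigma)$ with $i\in S\setminus T$ *marked* if $\pi(i,\sigma)=\tau(i)$. Pairs are marked independently, each with probability at least $1/n$. If, for some $x\in\mathcal C$, all pairs in
$$I_x=\{(i,x^i):i\in S\setminus T\}$$
are marked, then $\pi$ respects $(x,S)$.

Consider first a random set that contains each pair independently with probability $p=n^{-3}$. Let $W$ be the fraction of $x\in\mathcal C$ for which it contains $I_x$, and let $k=|S\setminus T|\le n$. Then $\mathbb E[W]=p^k$ and
$$\mathbb E[W^2]\le p^{2k}\sum_{T'\subseteq S\setminus T}n^{-4|T'|}p^{-|T'|}=p^{2k}\Big(1+\frac1n\Big)^k\le3p^{2k}.$$
By the Cauchy–Schwarz inequality, $\Pr[W>0]\ge\frac13$. Since $n^2p=1/n$, the set of marked pairs can be coupled so as to contain the union of $n^2$ independent random sets of this kind. Hence it contains no $I_x$ with probability at most $\rho$.

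This holds under every conditioning, so $\Pr[Z(x_*,T)]\le\rho$. Thus $x_*$ is good, a contradiction that proves the claim.

*Conclusion.* The tables removed during the whole process have probability at most $s'2^n\rho$, which is less than $n^{-w}$ for large $n$. So every pair $(x,S)$ with $|S|\le w$ is still respected by a table in $\Omega$ at the end. As the last line is $-1$, the invariant forces $X=\emptyset$.

By the choice of $q$ and $w$, we have $n^{8w}\le n^82^{\varepsilon n}$. Summing the claim over all $S$ and all lines gives
$$2^n\le(2n+d+2)\,s\cdot2^L\,n^8\,2^{2\varepsilon n}.$$
Since $d$ is polynomial in $n$ and $L=o(n)$, statement (c) follows. □
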